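\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\real}{\mathbb{R}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\mean}{\mathbb{E}}
\newcommand{\Set}{\mathcal}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}

\title{Generalization Error Analysis for Sparse Mixture-of-Experts:\\ A Subquadratic Bound in the Number of Experts}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A Sparse Mixture-of-Experts (SMoE) stores $T$ experts and evaluates $k$ of them on each input. Its softmax gate is transcendental, as are the activations in modern experts. For such models, the known distribution-free classification bounds come from the theorem of Karpinski and Macintyre, which requires order $T^2$ samples even when $k=2$. We show that sparsity lowers this exponent. For fixed $k$ and experts of fixed size, $\widetilde O(T^{2k/(k+1)})$ samples suffice, with arbitrary real weights and inputs and with no margin assumption. For top-$2$ routing this is $\widetilde O(T^{4/3})$. The result covers ReLU, sigmoid, GELU and SwiGLU experts, and the bound stays subquadratic at every fixed depth. The proof recovers most predictions of a sparse model from a short discrete description and the weights of a vanishing fraction of its experts. We also show that some structure is necessary. For abstract expert classes the VC dimension can be $\binom Tk$, even if mixtures of $k$ experts have VC dimension $O(k\log k)$.
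\end{abstract}

\section{Introduction}
\label{sec:intro}

Sparse Mixture-of-Experts (SMoE) models \citep{shazeer2017} are scaled by adding experts while the size of each expert, and the number $k$ of experts used per input, stay fixed. \citet{zhao2024} asked how the generalization error of an SMoE classifier behaves as the total number $T$ of experts grows, and what sparsity contributes. The number of parameters is linear in $T$, so one expects about $T$ samples to suffice. This is not known, even for linear experts under a linear top-$2$ router.

The obstacle is the combination of exponentials with hard decisions. The predicted label is discontinuous in the weights, and so is the choice of experts in every layer. Covering the parameter space therefore does not control them. One must count sign patterns, and the softmax gate takes the problem outside algebraic geometry. The available tool is the bound of \citet{karpinski1997}, which is quadratic both in the number of parameters and in the number of exponentials evaluated per input. For a dense mixture it gives $O(T^4)$. Counting only the exponentials of active experts reduces this to $\widetilde O(T^2)$, but the quadratic dependence on the number of parameters remains.

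We remove part of that dependence by using a second consequence of sparsity: each decision of the model reads the weights of only a few experts. Informally, our results are as follows.

\begin{itemize}
\item We prove a \textbf{subquadratic generalization bound}. With $m$ samples, the generalization error of a top-$k$ SMoE, $k\ge2$, is $\widetilde O(T^{k/(k+1)}/\sqrt m)$ (Theorem~\ref{thm:main}). The bound is \textbf{sparsity-aware in the exponent} of $T$. To our knowledge it is the first polynomial improvement on the Karpinski--Macintyre bound for this architecture. It extends to deep SMoE networks and to the Natarajan dimension of their routers (Corollary~\ref{cor:deep}).

\item We determine the worst case for \textbf{model-agnostic} classification bounds. If one knows only that mixtures of $k$ experts are learnable, the VC dimension under a fixed router can be of order $T^k$, and this order is tight for equal gate weights (Proposition~\ref{prop:agnostic}).
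\end{itemize}

For neural experts we do not reach the linear lower bound, and our dependence on the size of one expert is a polynomial of high degree. The improvement concerns the regime of many experts of fixed size.

\subsection{Related Work}

\textbf{Mixture of Experts:} Gated mixtures go back to \citet{jacobs1991}. \citet{shazeer2017} introduced the top-$k$ softmax layer studied here. Top-$2$ routing is used by \citet{jiang2024}, and \citet{he2024} builds layers with a million very small experts.

\medskip\noindent
\textbf{Theoretical Understanding of MoEs:} \citet{zhao2024} proposed to count routing patterns through the Natarajan dimension. They stated a bound whose expert term does not depend on $T$. That statement is too strong, as the example at the end of Section~\ref{sec:main} shows. The closest recent work is that of \citet{ghosh2026}. For squared loss and compact Lipschitz parametrizations, they prove a rate nearly linear in $T$ and a linear lower bound. Their rate has an additional term in the Natarajan dimension of the router, which they bound for linear routers. \citet{nguyen2026} obtain density estimation rates for top-$k$ models, and \citet{he2026} study approximation and metric entropy. These covering arguments do not bound the VC dimension of the sign of the output, or of a router that reads an earlier softmax layer.

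\medskip\noindent
\textbf{VC Dimension of Smooth Networks:} Piecewise polynomial networks of fixed depth have nearly linear VC dimension \citep{bartlett2019}. With exponentials, the general bound for $W$ parameters and $U$ operations is $O(W^2U^2)$ \citep{karpinski1997}; see also \citet[Theorem~8.14]{anthony1999}. It rests on the fewnomial theory of \citet{khovanskii1991}, and it remains the tool used for softmax architectures \citep{yang2026,dooley2026}.

\medskip\noindent
\textbf{Proof Techniques:} We count sign patterns through connected components, following \citet{warren1968} and \citet{karpinski1997}. We use $\eps$-nets \citep{haussler1987} and the compression viewpoint of \citet{littlestone1986}. The idea that a random subset of coordinates determines the others through local constraints is from \citet{katz2000}. Our grouping of constraints follows the hypergraph decomposition of \citet{guruswami2022}. The new step is to combine these ideas so that only a small random set of experts pays the quadratic cost of Khovanskii's theorem.

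\section{Preliminaries}
\label{sec:setting}

\textbf{Setup:} Let $\Set D$ be any distribution on $\real^d\times\{\pm1\}$, and let $\Set S$ consist of $m$ independent draws $(x_i,y_i)$. We use a loss $\ell:\real\times\{\pm1\}\to[0,1]$ that is monotone in its first argument for each label. The $0$--$1$ loss and the ramp loss are examples. Write
\[
L_{\Set S}(f)=\frac1m\sum_{i=1}^m\ell(f(x_i),y_i),\qquad L_{\Set D}(f)=\mean_{(x,y)\sim\Set D}\,\ell(f(x),y).
\]
The generalization error of a class $\Set F$ is $\sup_{f\in\Set F}|L_{\Set S}(f)-L_{\Set D}(f)|$, under the usual measurability conventions. Throughout, $T\ge2$, $\log$ has base $2$, and $\widetilde O$ hides powers of $\log T$.

\subsection{Notations for Sparse Mixture-of-Experts}

Fix a finite set $\Sigma$ of activation functions that are Pfaffian on $\real$ (Definition~\ref{dfn:pfaff}). We assume that it contains $e^u$ and $\operatorname{softplus}(u)=\ln(1+e^u)$. All constants may depend on $\Sigma$.

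A \emph{program} is a list of gates, each acting on variables, real constants or earlier gates. A gate adds, multiplies, applies a function from $\Sigma$, or \emph{selects}. A selection gate with arguments $(u,v,v')$ returns $v$ if $u>0$ and $v'$ otherwise. The \emph{size} of a program is its number of variables plus its number of gates.

\begin{definition}\label{dfn:smoe}
For each $j\in[T]$, fix a program of size at most $s$ that computes a logit $g_j$ and an expert output $h_j$ from the variables $(x,\theta,w_j)$. The parameter vector $\theta$ is shared, and $w_j$ belongs to expert $j$. Let $\Set J(x)$ index the $k$ largest logits, with ties broken by index. The class $\Set F(T,k)$ consists of the functions
\begin{equation}\label{eqn:smoe}
f(x)=\sum_{j\in\Set J(x)}\frac{e^{g_j(x)}}{\sum_{i\in\Set J(x)}e^{g_i(x)}}\,h_j(x),
\end{equation}
as $\theta,w_1,\dots,w_T$ range over all real values.
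\end{definition}

For a neural router, the hidden layers belong to $\theta$ and the $j$-th row of the last layer belongs to $w_j$.

\subsection{Complexity Metrics and Main Proof Tools}

\begin{definition}[Patterns and pseudo-dimension]
A \emph{test} is a real function of the parameters. The \emph{pattern} of tests $F_1,\dots,F_m$ at a point is the vector $(\one\{F_i>0\})_{i\le m}$. The tests are \emph{shattered} if all $2^m$ patterns occur. The \emph{pseudo-dimension} of $\Set F$ is the largest number of shattered tests of the form $f(x_i)-c_i$, with $x_i$ and $c_i$ fixed.
\end{definition}

\begin{definition}[Pfaffian complexity]\label{dfn:pfaff}
A \emph{Pfaffian chain} on $\real^n$ is a list of analytic functions $\phi_1,\dots,\phi_q$ such that each partial derivative of $\phi_i$ is a polynomial in the coordinates and $\phi_1,\dots,\phi_i$. A polynomial in the coordinates and a chain is a \emph{Pfaffian function}. A system of such functions has \emph{complexity at most $t$}, for an integer $t\ge1$, if it can be written with at most $t$ variables, a common chain of length at most $t$, and polynomials of degree at most $2^t$. The degree bound includes the polynomials that define the chain.
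\end{definition}

Complexity is subadditive under unions of systems. It does not increase when variables are fixed or constants are added.

\begin{lemma}[\citealp{khovanskii1991}]\label{lem:khov}
The common zero set of a system of complexity at most $t$ has at most $2^{9t^2}$ connected components.
\end{lemma}

This follows from the explicit form in \citet[Corollary~3.3]{gabrielov2004}. For $n$ variables, a chain of length $q$ and degree $\alpha$, and functions of degree $\beta$, the number of components is at most
\[
2^{q(q-1)/2+1}\,\beta\,(\alpha+2\beta-1)^{n-1}\big((2n-1)(\alpha+\beta)-2n+2\big)^q .
\]

We also use two standard facts. First, if no $V+1$ of $m$ tests are shattered, then the tests have at most $(m+1)^V$ patterns (the Sauer--Shelah lemma). Second, for a class of sets of VC dimension at most $V\ge1$, the expected uniform deviation between empirical and true probabilities is $O(\sqrt{V/m})$ \citep[Section~8.3]{vershynin2018}.

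\section{Main Results}
\label{sec:main}

\begin{theorem}\label{thm:main}
Let $2\le k\le T$. The class $\Set F(T,k)$ of Definition~\ref{dfn:smoe} has pseudo-dimension at most
\[
V=C_k\,(s\log T)^{8k+22}\;T^{\frac{2k}{k+1}},
\]
where $C_k$ depends only on $k$ and $\Sigma$. For every distribution $\Set D$, with probability at least $1-\delta$ its generalization error is
\[
O\left(\sqrt{\frac{V+\log(1/\delta)}{m}}\right).
\]
\end{theorem}

The theorem follows from a statement about arbitrary Pfaffian tests that read few blocks of variables.

\begin{theorem}\label{thm:local}
Let $k\ge1$, and let each of $\theta,w_1,\dots,w_T$ have at most $t$ coordinates. Let $F_1,\dots,F_m$ be Pfaffian tests. Suppose that each has complexity at most $t$ and involves only $\theta$ and at most $k$ of the blocks $w_j$. If the tests are shattered, then
\[
m\le C'_k\,(t\log T)^{8k+20}\;T^{\frac{2k}{k+1}},
\]
where $C'_k$ depends only on $k$.
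\end{theorem}

The proofs are in Appendix~\ref{sec:proof}; here is the idea. Keep each block as a \emph{seed} with probability $1/r$. If $m\gg Tr^{k-1}$, a typical block lies in many tests whose other blocks are all seeds. We move that block to a critical point of a function built from a few such tests. This changes few signs, and it leaves only a bounded number of choices for the block once the seeds are known. Khovanskii's theorem then has to be applied in dimension about $T/r$ only, at cost $(T/r)^2$. The two terms balance at $r=T^{1/(k+1)}$.

One might hope for a model-agnostic bound that needs only the complexity of the $k$ active experts. The next result shows what such a bound must cost.

\begin{proposition}\label{prop:agnostic}
Let $2\le k\le T$. Consider SMoE classifiers with experts from a class $\Set H$ and a fixed router that gives weight $1/k$ to each selected expert. Let $V_k$ be the VC dimension of the signs of averages of $k$ members of $\Set H$. The SMoE class has VC dimension at most $\binom Tk V_k$. There are a router and a class $\Set H$ of $[-1,1]$-valued functions, with pseudo-dimension $O(\log k)$ and $V_k=O(k\log k)$, for which it has VC dimension $\binom Tk$.
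\end{proposition}

\subsection{Application to Neural Networks}

The sigmoid, $\tanh$, the Gaussian distribution function and $\psi(u)=(1+u^2)^{-1/2}$ are Pfaffian on $\real$, and ReLU is a selection gate. Programs therefore include ReLU, sigmoid, GELU and SwiGLU networks. They also include normalization with a fixed stabilizer $\kappa>0$. Indeed, the recursion $\rho_0=\kappa^{-1/2}$, $\rho_i=\rho_{i-1}\psi(\rho_{i-1}u_i)$ computes $(\kappa+\sum_iu_i^2)^{-1/2}$. The following standard observation connects programs to Theorem~\ref{thm:local}.

\begin{lemma}[Programs are Pfaffian]\label{lem:program}
The gates of a program of size $s$ without selection gates form a Pfaffian system of complexity $O(s)$.
\end{lemma}

Now stack $L$ layers of the form \eqref{eqn:smoe}. Each has its own $T$ experts, with vector outputs computed by programs of size at most $s$. A final program of size at most $s$, with parameters $\theta$, produces the scalar output. Since the gate weights sum to one, residual connections and shared dense sublayers can be placed inside these programs.

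\begin{corollary}\label{cor:deep}
Let $1\le k\le T$ and $K=k(L-1)+\max\{k,2\}$. The conclusions of Theorem~\ref{thm:main} hold for the $L$-layer SMoE with
\[
V=C_K\,(s\log T)^{8K+22}\;T^{\frac{2K}{K+1}} .
\]
The same quantity bounds the Natarajan dimension of the maps that send an input to its $L$ sets of active experts.
\end{corollary}

\paragraph{Remark on Sparsity Awareness:}
For one layer, the exponent of $T$ is $4/3$ for top-$2$ routing, $3/2$ for top-$3$ routing and $16/9$ for top-$8$ routing. It tends to the earlier exponent $2$ as $k$ grows. For abstract experts, Proposition~\ref{prop:agnostic} shows that the true worst-case exponent increases with $k$. For neural experts we prove this only of the upper bound.

\paragraph{Remark on Lower Bounds:}
The exponent cannot be less than $1$. Take inputs $x\in[T]$, logits $g_j(x)=6jx-3j^2$ and constant experts $h_j=w_j\in\{\pm1\}$. For every $k$, expert $x$ receives weight above $0.9$ on input $x$. So all labelings of $[T]$ are realized with margin $0.8$. With uniform inputs, independent uniform labels and $T\gg m^2$, the generalization error under the ramp loss is then at least a positive constant with high probability. The router is fixed and the expert class has Rademacher complexity $O(m^{-1/2})$, so this contradicts Theorem~1 of \citet{zhao2024}. The failing step in their proof replaces input-dependent gate weights by constants.

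\section{Conclusion}

We have shown that a sparse mixture with softmax gates and smooth experts generalizes from $\widetilde O(T^{2k/(k+1)})$ samples, without restrictions on its weights or on the data. The gain over the quadratic bound comes from the fact that each decision reads few experts. Theorem~\ref{thm:local} therefore applies equally to embedding tables and sparse memory layers. Two questions remain open: whether the true sample complexity for neural experts is nearly linear in $T$, and whether the degree of the bound in the expert size can be made independent of $k$.

\appendix
\section{Appendix}\label{sec:proof}

\subsection{Proof of Theorem \ref{thm:main} and Corollary \ref{cor:deep}}

We prove Corollary~\ref{cor:deep}; Theorem~\ref{thm:main} is the case $L=1$. Implied constants in this subsection may depend on $K$, and we note that $k,L\le K$.

Fix inputs $x_1,\dots,x_m$ and thresholds $c_1,\dots,c_m$. We refine a partition of the parameter space in $R=O(s)$ rounds. For each layer in turn, perform the following rounds.
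\begin{itemize}
\item For $b=1,\dots,s$, record the branch taken at the $b$-th selection gate of each of the $T$ programs of the layer, on every input.
\item Record $\one\{g_j>g_{j'}\}$ for every ordered pair of experts of the layer, on every input. This determines the active sets.
\end{itemize}
Then record the branches of the final program, one gate per round. In the last round, record the pattern of the $2m$ tests $\pm(f(x_i)-c_i)$. Each round has at most $mT^2$ tests.

Consider a cell of the partition at the start of a round. All earlier branches and active sets are constant on it. The softmax of $k$ numbers takes $O(k)$ gates, because $\ln(e^u+e^v)=u+\operatorname{softplus}(v-u)$. Hence each test of the round agrees on the cell with a program of size $O(s)$ without selection gates. This program involves $\theta$, the active experts of the earlier layers, and at most two experts of the current layer. After the last layer it involves at most $kL$ experts. In both cases it involves at most $K$ of the $LT$ blocks.

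By Lemma~\ref{lem:program} and Theorem~\ref{thm:local}, any shattered subfamily of these programs has size at most
\[
V_0=O\big((s\log T)^{8K+20}\,T^{2K/(K+1)}\big).
\]
By the Sauer--Shelah lemma, the round splits the cell into at most $(mT^2+1)^{V_0}$ parts. The final partition thus has at most $(mT^2+1)^{RV_0}$ cells. If this number is at least $2^m$, then
\[
m=O\big(RV_0\log(RV_0T)\big)=O\big(sV_0\log(sT)\big),
\]
which is at most $V$ for a suitable $C_K$. The cell determines the sign of each $f(x_i)-c_i$ and every active set. This proves the bounds on the pseudo-dimension and on the Natarajan dimension.

Fix $\tau\in[0,1]$. For each label $y$, the set $\{v:\ell(v,y)>\tau\}$ is empty, a half-line or $\real$. The same count therefore shows that the sets $\{(x,y):\ell(f(x),y)>\tau\}$ have VC dimension at most $V$. Their expected uniform deviation is at most an absolute constant times $\sqrt{V/m}$. Integrating over $\tau$ gives the same bound for the expected generalization error. Changing one example changes that error by at most $1/m$, so McDiarmid's inequality completes the proof. \qed

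\begin{proof}[Proof of Lemma~\ref{lem:program}]
Process the gates in order. Sums and products need no new chain elements. Suppose that a gate applies an activation with chain $\phi_1,\dots,\phi_q$ to a function $U$ computed earlier. Append $\phi_1\circ U,\dots,\phi_q\circ U$. By the chain rule, the result is again a Pfaffian chain. Each gate adds $O(1)$ elements and multiplies the largest degree by $O(1)$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:local}}

We will construct the following object. Its patterns are counted in Lemma~\ref{lem:tower} below.

\begin{definition}[Tower]\label{dfn:tower}
A \emph{tower} has a base variable $y\in\real^n$ with $n\ge1$, vector variables $z_1,\dots,z_G$, and Pfaffian maps $E_1,\dots,E_G$. The map $E_g$ has as many components as $z_g$. It involves $z_g$ and otherwise only $y,z_1,\dots,z_{g-1}$. Put
\[
J_g=\det\frac{\partial E_g}{\partial z_g},\qquad
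\Set M=\{(y,z): E_g=0\text{ and }J_g\ne0\text{ for all }g\}.
\]
The \emph{ancestors} of a function form the smallest set $\Set A\subseteq[G]$ such that the function, and every $E_g$ with $g\in\Set A$, involve only $y$ and $(z_g)_{g\in\Set A}$.
\end{definition}

\paragraph{Choice of parameters.}
Implied constants now depend only on $k$. We may assume that $\theta$ and every block have at least one coordinate. Put $\Lambda=t\log T$. Lemma~\ref{lem:tower} with $G=0$ gives $m\le n_0\log(2m+3)+324(n_0t)^2$, where $n_0=(T+1)t$. Hence $\log m=O(\Lambda)$.

By the same lemma, at most $m$ tests of complexity at most $t$, viewed as functions of at most $kt$ variables, have at most
\[
\Pi=(2m+3)^{kt}\,2^{324k^2t^4}
\]
patterns. Define
\begin{gather*}
\eps=\frac1{64k},\qquad r=\big\lceil T^{1/(k+1)}\big\rceil,\qquad
N=\Big\lceil\frac{1+2^k}{\eps}\ln\frac\Pi\eps\Big\rceil,\qquad N'=\frac N\eps,\\
u=(N'+k+2)t,\qquad M=180ku^2 .
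\end{gather*}
Then $N,N'=O(\Lambda^4)$, $u=O(\Lambda^5)$ and $M=O(\Lambda^{10})$. Since $Tr^{k-1}=O(T^{2k/(k+1)})$, the theorem already holds unless
\begin{equation}\label{eqn:many}
TMr^{k-1}\le\eps m .
\end{equation}
We assume \eqref{eqn:many} from now on.

\paragraph{The state of the construction.}
For each $\sigma\in\{0,1\}^m$, fix parameters $(\theta^\sigma,w^\sigma)$ with pattern $\sigma$. These values never change. We run stages $p=k,k-1,\dots,1$ and maintain the following data.
\begin{itemize}
\item A set of blocks called \emph{seeds}, and a tower whose base $y$ consists of $\theta$ and the seeds.
\item A set of surviving tests. Each arises from an original test by subtracting a constant and replacing some of its blocks by parts of the variables $z_g$. The blocks not yet replaced form its \emph{free set}. At the start of stage $p$, all free sets have size at most $p$.
\item For each $\sigma$, values $z_g^\sigma$ with $(y^\sigma,z^\sigma)\in\Set M$, where $y^\sigma$ is read from $(\theta^\sigma,w^\sigma)$.
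\end{itemize}
The first two items do not depend on $\sigma$. Call test $i$ \emph{bad for $\sigma$} if it has been discarded, or if its pattern bit at $(\theta^\sigma,w^\sigma,z^\sigma)$ differs from $\sigma_i$. Initially there are no seeds, $G=0$, and no test is bad.

Stage $p$ begins by subtracting a small positive constant from every surviving test. There are finitely many $\sigma$, so we can do this without changing any pattern bit, and so that no test vanishes at any $(\theta^\sigma,w^\sigma,z^\sigma)$. The stage then has three steps.

\paragraph{Step 1: grouping the tests.}
Consider the surviving tests whose free set has size exactly $p$. For $j=p,p-1,\dots,1$, repeat the following operation as long as possible. Find a set $U$ of $j$ blocks that is contained in the free sets of at least $Mr^{p-j}$ unassigned tests. Assign exactly $Mr^{p-j}$ of those tests to a new \emph{group} $\Set G$ with \emph{kernel} $U$. For $i\in\Set G$, let the \emph{petal} $P_i$ be the free set of test $i$ with $U$ removed.

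When $\Set G$ is formed, no larger kernel is available. Hence, for every set $Q$ of blocks,
\begin{equation}\label{eqn:spread}
|\{i\in\Set G:Q\subseteq P_i\}|\le r^{-|Q|}\,|\Set G| .
\end{equation}
At the end, each block lies in the free sets of fewer than $Mr^{p-1}$ unassigned tests. By \eqref{eqn:many}, at most $\eps m$ of the tests under consideration are unassigned. Discard them.

\paragraph{Step 2: sampling seeds.}
Perform $N$ independent trials. In each trial, sample every block independently with probability $1/r$. Then pick each grouped test whose petal was entirely sampled, independently with probability $1/M$. The tests picked in at least one trial are the \emph{pins} of their group. All sampled blocks become seeds.

Fix $\sigma$ and a group $\Set G$ with kernel $U$. Let the kernel blocks take an arbitrary value $z$, and hold every other variable at its value for $\sigma$. Let $B(z)\subseteq\Set G$ be the set of tests whose pattern bits at $z$ and at $w_U^\sigma$ differ. There are at most $\Pi$ such sets, and they do not depend on the trials. Say that $\Set G$ \emph{fails for $\sigma$} if it has more than $N'$ pins, or if some $B(z)$ with $|B(z)|\ge\eps|\Set G|$ contains no pin.

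By Lemma~\ref{lem:sampling}, the expected number of pins of $\Set G$ is at most $N$. By Markov's inequality, the same lemma and a union bound, the probability of failure is at most
\[
\frac N{N'}+\Pi\Big(1-\frac{\eps}{1+2^k}\Big)^N\le2\eps .
\]
Let $Y$ be the total size of the failing groups, averaged over $\sigma$. Then $\mean Y\le2\eps m$. The expected number of new seeds is at most $NT/r$. By Markov's inequality, some outcome of the trials has $Y\le6\eps m$ and at most $3NT/r$ new seeds. Fix this outcome, and discard the groups with more than $N'$ pins.

\paragraph{Step 3: replacing the kernels.}
For each remaining group, introduce a new variable $z_g$ of the same dimension as $w_U$. Substitute it for $w_U$ in the tests of that group only. Choose $R>\max_\sigma\|w_U^\sigma\|^2$ and put
\[
\Psi_g=(R-\|z_g\|^2)\prod_{i\text{ a pin of the group}}F_i ,
\]
where $F_i$ denotes the current form of test $i$. The petal of each pin consists of seeds. Thus $\Psi_g$ involves only $z_g$, the base $y$, and tower variables from earlier stages.

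Fix $\sigma$ and view $\Psi_g$ as a function of $z_g$. Let $\Omega_\sigma$ be the connected component of $\{\Psi_g\ne0\}$ that contains $w_U^\sigma$. It is open and bounded, $\Psi_g$ vanishes on its boundary, and every pin has constant sign on it. By Sard's theorem, there is one vector $c_g$ such that $-c_g$ is a regular value of $\nabla_{z_g}\ln|\Psi_g|$ on $\Omega_\sigma$ for every $\sigma$. Let $z_g^\sigma\in\Omega_\sigma$ maximize $|\Psi_g|e^{\langle c_g,z_g\rangle}$ over $\Omega_\sigma$, and define
\[
E_g=\nabla_{z_g}\Psi_g+c_g\Psi_g .
\]
At $z_g^\sigma$ we have $E_g=0$ and $\partial E_g/\partial z_g=\Psi_g\nabla^2_{z_g}\ln|\Psi_g|$, which is invertible. So the extended point lies on the extended tower.

The system $E_g$ has at most $(N'+k)t$ variables, a chain of length at most $N't$, and degree at most $(N'+2)2^t$. Its complexity is therefore at most $u$. Every surviving test now has a free set of size at most $p-1$, and the stage is complete.

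Each test belongs to at most one group of the stage, so the groups do not affect one another. The set $B(z_g^\sigma)$ contains no pin. If the group does not fail for $\sigma$, fewer than $\eps|\Set G|$ of its pattern bits change. The average number of bad tests thus grows during the stage by at most $\eps m+6\eps m+\eps m=8\eps m$.

\paragraph{Counting the remaining patterns.}
After the last stage, all free sets are empty, so the surviving tests are functions on $\Set M$. The average number of bad tests is at most $8k\eps m=m/8$. At least half of the vectors $\sigma$ therefore have at most $m/4$ bad tests. Extend each pattern by zeros on the discarded tests. A Hamming ball of radius $m/4$ has at most $2^{0.82m}$ points. Hence the surviving tests have at least $2^{0.18m-1}$ patterns on $\Set M$.

Each group has at least $M$ tests, so $G\le km/M$ and $9Gu^2\le m/20$. The base has dimension
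\[
n\le t\,(1+3kNT/r)=O\big(\Lambda^5T^{k/(k+1)}\big).
\]
Suppose that each test has at most $b$ ancestors before a stage. Then each new $E_g$ has at most $1+N'b$ ancestors, and each test has at most $1+(N'+1)b$ afterwards. So $a=(N'+2)^k=O(\Lambda^{4k})$ bounds all ancestor counts. Lemma~\ref{lem:tower} now gives
\[
0.18m-1\le n\log(2m+4G+3)+324(nau)^2+\frac m{20}.
\]
Since $nau=O(\Lambda^{4k+10}T^{k/(k+1)})$ and $\log(2m+4G+3)=O(\Lambda)$, we conclude that $m=O(\Lambda^{8k+20}T^{2k/(k+1)})$. \qed

\medskip
It remains to prove the two lemmas. The point of the first is that its exponent is quadratic in the dimension of the base but only linear in the number $G$ of other variables.

\begin{lemma}[Patterns on a tower]\label{lem:tower}
Consider a tower and $m$ tests in its variables. Suppose that each $E_g$ and each test has complexity at most $u$ and at most $a$ ancestors, where $a\ge1$. Then the number of patterns of the tests on $\Set M$ is at most
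\[
(2m+4G+3)^n\;2^{\,324(nau)^2+9Gu^2}.
\]
\end{lemma}

\begin{proof}
The Jacobian of $(E_g)_g$ with respect to $z$ is block triangular, and it is invertible on $\Set M$. So $\Set M$ is a smooth $n$-dimensional manifold with local coordinates $y$.

Choose one point of $\Set M$ for each pattern, and call these points the witnesses. Add the $2G+1$ auxiliary functions $J_g^2$, $R-\|z_g\|^2$ and $R-\|y\|^2$, with $R$ large enough that all of them are positive at every witness. Subtract a small positive constant from each test and each auxiliary function, and call the results $f_1,\dots,f_{m+2G+1}$. If the constants are small enough, no $f_i$ vanishes at a witness and no pattern bit of a witness changes. By Sard's theorem, we may also choose them so that $0$ is a regular value of $f_I=(f_i)_{i\in I}$ on $\Set M$ for every $I$. Then each set $\Set M\cap\{f_I=0\}$ is a manifold, and it is empty if $|I|>n$.

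Fix a witness, and let $\tau_i\in\{\pm1\}$ be the sign of $f_i$ there. The set
\[
C=\{E_g=0\text{ for all }g,\quad \tau_if_i\ge0\text{ for all }i\}
\]
is nonempty and closed. The auxiliary inequalities make it bounded and keep each $J_g$ away from zero. So $C$ is a compact subset of $\Set M$.

Choose a point of $C$ at which the set $I=\{i:f_i=0\}$ is as large as possible. Let $\Gamma$ be the component of $\Set M\cap\{f_I=0\}$ through this point. By maximality, no $f_i$ with $i\notin I$ vanishes on $\Gamma\cap C$. Thus $\Gamma\cap C$ is both open and closed in $\Gamma$, and $\Gamma\subseteq C$. It follows that $\Gamma$ is compact. It also follows that $\tau$ is determined by $I$, the signs $(\tau_i)_{i\in I}$, and any one point of $\Gamma$.

Since $|I|\le n$, there are at most $(2m+4G+3)^n$ choices for $I$ and its signs. Fix $I$. Let $\Set A$ be the set of all ancestors of the $f_i$ with $i\in I$, so that $|\Set A|\le na$. In the space of the variables $y$ and $(z_g)_{g\in\Set A}$, consider
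\[
Z=\{f_I=0,\quad E_g=0\text{ for all }g\in\Set A\}.
\]
The function $J_g^2$ uses the chain of $E_g$ and has degree at most $u2^{u+2}\le2^{4u}$. The system defining $Z$ therefore has complexity at most $n+4nu+nau\le6nau$. By Lemma~\ref{lem:khov}, $Z$ has at most $2^{324(nau)^2}$ components. Mark one point in each.

Let $\Set M_{\Set A}$ be the manifold of the smaller tower formed by the $E_g$ with $g\in\Set A$. The projection $\pi:\Set M\to\Set M_{\Set A}$ is a local diffeomorphism, because $y$ gives local coordinates on both manifolds. We have $\Set M\cap\{f_I=0\}=\pi^{-1}(Z\cap\Set M_{\Set A})$, and $\Gamma$ is open in this set. Hence $\pi(\Gamma)$ is open in $Z\cap\Set M_{\Set A}$, which is open in $Z$. The set $\pi(\Gamma)$ is also compact and connected, so it is an entire component of $Z$. In particular, $\Gamma$ contains a point above a marked point.

Finally, we count the points of $\Set M$ above a marked point. Choose the missing variables $z_g$ in increasing order of $g$. Each is a nondegenerate, hence isolated, zero of $E_g$ with the earlier variables fixed. By Lemma~\ref{lem:khov}, it has at most $2^{9u^2}$ possible values. So there are at most $2^{9Gu^2}$ points above each marked point. Multiplying the three counts proves the lemma.
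\end{proof}

\begin{lemma}[Sampling within a group]\label{lem:sampling}
In one trial of Step~2, each test of a group $\Set G$ is picked with probability $1/|\Set G|$. Every $B\subseteq\Set G$ contains a picked test with probability at least $|B|/((1+2^k)|\Set G|)$.
\end{lemma}

\begin{proof}
Test $i$ is picked with probability $r^{-|P_i|}/M=1/|\Set G|$. Two distinct tests $i,i'$ are both picked with probability $r^{|P_i\cap P_{i'}|}/|\Set G|^2$. By \eqref{eqn:spread},
\[
\sum_{i'\in\Set G}r^{|P_i\cap P_{i'}|}\le\sum_{Q\subseteq P_i}r^{|Q|}\,|\{i'\in\Set G:Q\subseteq P_{i'}\}|\le2^k|\Set G| .
\]
Let $X$ be the number of picked tests in a nonempty set $B$. Then $\mean X=|B|/|\Set G|$ and $\mean X^2\le(1+2^k)\mean X$. The claim follows from $\Prob(X>0)\ge(\mean X)^2/\mean X^2$.
\end{proof}

\subsection{Proof of Proposition \ref{prop:agnostic}}

A shattered set contains at most $V_k$ inputs with any given active set. This proves the upper bound.

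For the lower bound, let the inputs be the $k$-element subsets $x$ of $[T]$. Take the logits $g_j(x)=\one\{j\in x\}$, so that the router averages the experts indexed by $x$.

Choose reals $\gamma_0,\dots,\gamma_{k-1}$ that are linearly independent over $\mathbb Q$, and put $\gamma_k=-(\gamma_1+\dots+\gamma_{k-1})$. A nonempty sum of at most $k$ of these numbers, with repetition allowed, vanishes only if it is $\gamma_1+\dots+\gamma_k$. Rescale so that every other such sum has absolute value at least $2k$. Put $A=1+\max_i|\gamma_i|$ and $\lambda=1/(2kA)$.

Let $c_j(x)=\gamma_i$ if $j$ is the $i$-th smallest element of $x$, and let $c_j(x)=\gamma_0$ if $j\notin x$. List all $\{\pm1\}$-valued functions on the inputs as $\sigma_1,\sigma_2,\dots$. The class $\Set H$ consists of the functions
\[
h_{n,j}(x)=\lambda^n\big(c_j(x)+\sigma_n(x)\big).
\]
They satisfy $\lambda^n\le|h_{n,j}|\le A\lambda^n\le1$. The SMoE with experts $h_{n,1},\dots,h_{n,T}$ outputs $\lambda^n\sigma_n(x)$. Hence all $\binom Tk$ inputs are shattered.

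To bound $V_k$, fix $m$ inputs. The functions $c_j$ have at most $km+1$ distinct restrictions to them. Consider a sum of $k$ members of $\Set H$. Let $n$ be the smallest first index that occurs, and let $J$ be the multiset of second indices that occur with it. The other terms contribute at most $kA\lambda^{n+1}=\lambda^n/2$ in absolute value. The sum therefore has the sign of $\sum_{j\in J}c_j(x)$, except possibly at the single input $x=J$. This gives at most $2(km+2)^k$ patterns, so $V_k=O(k\log k)$.

To bound the pseudo-dimension, fix also $m$ thresholds. The intervals $[\lambda^n,A\lambda^n]$ are disjoint, so at most $m$ of them contain the absolute value of a threshold. Each of these values of $n$ gives at most $km+1$ patterns. For any other $n$, the pattern depends only on the restriction of $c_j$ and on the position of the interval among the absolute values of the thresholds. There are thus at most $(2m+1)(km+1)$ patterns, and the pseudo-dimension is $O(\log k)$. \qed

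\end{document}
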